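# Global Guarantees for Non-Convex Graph-Guided Regularization from Polylogarithmically Many Minimum Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of a smooth convex loss $l$ plus a concave penalty $r(Fx)$ on the differences along the edges of a graph. Splitting methods for this problem give only local guarantees. Labeling algorithms give global ones, but they need a separable loss and their cost is polynomial in the inverse accuracy. For every weighted graph, every concave penalty, and every loss with condition number $\kappa$, we deterministically compute a point $x$ with $l(x)+r(Fx)\le l(z)+C\kappa\,r(Fz)+\varepsilon$ for all $z$, where $C$ is an absolute constant. The number of gradients and minimum cuts used is $\kappa$ times a polylogarithmic factor. The linear dependence of the guarantee on $\kappa$ is optimal in the gradient oracle model. In high dimensions, the same method recovers piecewise-constant signals on any graph under a restricted eigenvalue condition.

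**Key words:** non-convex compositely regularized optimization; graph-guided regularization; capped-$\ell_1$ penalty; proximal mapping; minimum cut

## 1 Introduction

This paper concerns the global solution of

$$\min_{x\in\mathbb R^d}\ \Phi(x):=l(x)+r(Fx), \tag{1}$$

where $l$ is a smooth convex loss, $r$ is a non-convex sparsity penalty, and $F$ is the incidence matrix of a graph, possibly stacked with rows of the identity.

Qiao et al. [1] use this model, with the capped-$\ell_1$ penalty, to avoid the bias of the generalized Lasso. They identify the proximal mapping of $r(F\cdot)$ as the computational obstacle and bypass it with the Linearized Alternating Direction Method of Multipliers (LADMM). Their theorems state that limit points are critical when $FF^\top$ is nonsingular.

Two difficulties remain. An incidence matrix meets this rank condition only if the graph is a forest. More seriously, a critical point need not have a good objective value. For $\Phi(x)=\frac12(x-1)^2+\min\{2|x|,\theta\}$, the origin is a strict local minimizer with value $1/2$, while the optimum is at most $\theta$.

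We ask whether a global guarantee for problem (1) is possible at a cost close to that of a first-order method. Our results are as follows.

1. The proximal problem of $r(F\cdot)$ can be solved within an absolute constant factor by polylogarithmically many minimum cuts, for every graph and every concave penalty (Theorem 1).
2. For a non-separable loss with condition number $\kappa$, we obtain $\Phi(x)\le l(z)+C\kappa\,r(Fz)+\varepsilon$ for all $z$ (Theorem 2). For fixed $\kappa$, the time spent outside gradient evaluations is almost linear in the size of the graph. The factor $\kappa$ is necessary (Theorem 3).
3. Without strong convexity, a restricted eigenvalue condition suffices to estimate a signal with $s$ jumps by a signal with $O(s)$ jumps, at a linear rate of convergence (Theorem 4).

The main new idea concerns recursive bisection of the range of values by minimum cuts. Its errors can accumulate from level to level. We show, however, that a constant-factor solution is obtained by stopping each vertex at a suitable level. This leaves only logarithmically many candidate values per vertex.

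## 2 Related Work

Recent analyses of ADMM for non-convex composite or capped-$\ell_1$ models prove local convergence [2] or convergence to local minimizers [3].

For a separable loss on $K$ labels, problem (1) is a metric labeling problem. For the $\ell_0$ (Potts) penalty, $\alpha$-expansion has ratio 2 and uses $K$ cuts per sweep [4]. General metrics admit ratios polylogarithmic in $K$ [5]. Capped-$\ell_1$ admits ratios 4 [6] and $2+\sqrt2$ [7], and the couplings in Ref. [8] give a constant depending on $p$ for $\ell_p$. Fan and Guan [9] derive denoising guarantees from $\alpha$-expansion. These methods have much smaller constants than ours where they apply, but their cost is at least linear in $K$. For a continuous problem, $K$ is the range divided by the precision.

A logarithmic number of cuts is known to suffice for the convex $\ell_1$ penalty [10, 11], for isolating cuts [12], and for partial optimality in the Potts model [13]. LogCut [14] combines label bisection with fusion of solutions, to our knowledge without a constant-factor guarantee. Our Lemma 1 uses the same two operations, and its exchange argument is related to that of Ref. [12].

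For non-separable losses and $F=I$, Axiotis and Sviridenko [15] relax sparsity by a factor $O(\kappa)$. On graphs, Xu and Fan [16] iterate $\alpha$-expansion under a near-isometry condition. Xu et al. [17] allow general restricted condition numbers by projecting onto signals that are sparse on spanning trees. Both methods search a grid of labels and bound the estimation error. We know of no earlier bound like Theorem 2 for graph-guided concave penalties.

We borrow several ideas. Alternating a pruning step with an approximate gradient step follows the head and tail framework of Hegde et al. [18]. Our choice of scales comes from buy-at-bulk network design [19]. The inner loop is related to sparsification by averaging [20] and to pairwise Frank–Wolfe steps [21]. Theorem 3 uses the classical device of a hidden direction [22].

## 3 Preliminaries

Let the graph have vertices $0,1,\dots,d$ and $M$ edges $e=uv$ with weights $w_e\ge0$. We fix $x_0=0$, so that edges at vertex $0$ represent rows of the identity. We write $w(S,T)$ for the weight between disjoint vertex sets, and $\partial S$ for the edges leaving $S$. The norm $\|\cdot\|$ is Euclidean.

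**Assumption 1** The regularizer is

$$R(x):=r(Fx)=\sum_{e=uv}w_e\,\varphi(|x_u-x_v|),$$

where $\varphi:[0,\infty)\to[0,\infty)$ is concave, non-decreasing, and not identically zero, with $\varphi(0)=0$.

Table 1 gives examples, including all the penalties tabulated in Ref. [1]. No rank condition is imposed on $F$. We repeatedly use three consequences of Assumption 1: the slope $\bar\varphi(t):=\varphi(t)/t$ is non-increasing, $R(x\pm z)\le R(x)+R(z)$, and $R(tx)\le R(x)$ for $|t|\le1$.

**Table 1** Penalties satisfying Assumption 1.

| Penalty | $\varphi(t)$ for $t>0$ |
|---|---|
| Capped-$\ell_1$ | $\gamma\min(t,\theta)$ |
| Log-sum | $\gamma\log(1+t/\theta)$ |
| MCP | $\gamma\int_0^t[1-y/(\theta\gamma)]_+\,dy$ |
| SCAD | $\gamma\int_0^t\min\{1,[\theta\gamma-y]_+/((\theta-1)\gamma)\}\,dy$ |
| $\ell_p$, $0\le p\le1$ | $t^p$ |

**Assumption 2** The loss $l$ is convex and bounded below, and $\nabla l$ is $L$-Lipschitz.

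We count gradient evaluations and cuts in exact arithmetic. One *cut* is a minimum source–sink cut in a network with $O(d+M)$ arcs. For integer capacities at most $U$, it takes deterministic time $(d+M)^{1+o(1)}\log U$ [23]. Problems on vertex-disjoint subgraphs can share one cut. We use two known facts.

**Fact 1** [4] One cut minimizes a sum of unary and pairwise functions of binary variables, provided each pairwise term satisfies $\theta(0,0)+\theta(1,1)\le\theta(0,1)+\theta(1,0)$.

**Fact 2** [10, 11] If each $f_v$ is convex on $\{1,\dots,K\}$, then $\sum_vf_v(x_v)+\sum_{uv}w_{uv}|x_u-x_v|$ can be minimized exactly with $O(\log K)$ cuts.

## 4 The Composite Proximal Mapping

We first treat the $\ell_0$ penalty and then reduce every concave penalty to the $\ell_0$ and $\ell_1$ cases.

### 4.1 Algorithm for the $\ell_0$ penalty

Given convex functions $f_v:\{1,\dots,K\}\to[0,\infty)$, consider

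$$P(x)=\sum_vf_v(x_v)+\sum_{uv}w_{uv}\mathbf 1[x_u\ne x_v].$$

Form a binary tree of intervals with root $\{1,\dots,K\}$ and depth $k=\lceil\log_2K\rceil$. Each non-singleton interval $I$ is halved into $I^-=\{i\in I:i\le t_I\}$ and $I^+=I\setminus I^-$. For a leaf, $t_I$ is its only element. Put $f_v(I)=\min_{i\in I}f_v(i)$, which can be found by binary search.

All vertices start at the root. The set $V_I$ of vertices reaching $I$ is divided between the two children so as to minimize

$$\sum_{v\in V_{I^-}}f_v(I^-)+\sum_{v\in V_{I^+}}f_v(I^+)+w(V_{I^-},V_{I^+}). \tag{2}$$

Each vertex thus follows a path to a leaf. An *assignment* $\mathbf I$ chooses one interval $I_v$ on the path of each vertex. Its energy

$$E(\mathbf I)=\sum_vf_v(t_{I_v})+\sum_{uv}w_{uv}\mathbf 1[I_u\ne I_v]$$

is at least the value of $P$ at the labels $t_{I_v}$.

**Algorithm 1** Split and fuse

1. Compute the paths by Formula (2), and assign each vertex its leaf.
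2. Repeat $\lceil(k+1)\ln(k+1)\rceil$ times:
   - For each $j=0,\dots,k$, minimize $E$ over assignments in which every vertex either keeps its interval or moves to the depth-$j$ interval of its path, if there is one.
   - Adopt the best of these assignments.
3. Return the labels $t_{I_v}$.

### 4.2 Algorithm for concave penalties

We now approximate $\min_z\|z-y\|^2+\rho R(z)$ at a precision $h>0$.

Let $\delta_0$ be the smallest number in $\{h,2h,4h,\dots\}$ that is at least $\|y\|_\infty$. While $\delta_{j-1}>h$, let $\delta_j$ be the smallest number in this set for which

$$\varphi(\delta_j)\ge\tfrac14\varphi(\delta_{j-1})\quad\text{or}\quad\bar\varphi(\delta_j)\le4\bar\varphi(\delta_{j-1}). \tag{3}$$

The number $\delta_{j-1}/2$ qualifies, so the sequence ends at some $\delta_J=h$. If the first condition holds, put $\psi_j(t)=\varphi(4\delta_{j-1})\mathbf 1[t>0]$. Otherwise put $\psi_j(t)=\bar\varphi(\delta_j)t$.

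In the next algorithm, vertex $0$ is temporarily free, with $y_0=0$ and mass $\omega_0=d$. All other vertices have mass $\omega_v=1$.

**Algorithm 2** Multiscale proximal mapping, with input $(y,\rho,h)$

1. Set $B_v^0=[-2\delta_0,2\delta_0]$, and let $E_0$ contain all edges.
2. For $j=1,\dots,J$:
   - For $t\in B_v^{j-1}\cap\delta_j\mathbb Z$, put $B_v(t)=B_v^{j-1}\cap[t-2\delta_j,t+2\delta_j]$ and
   $$f_v^j(t)=\omega_v\big[\operatorname{dist}(y_v,B_v(t))^2-\operatorname{dist}(y_v,B_v^{j-1})^2\big].$$
   - Compute $x^j$ by applying Algorithm 1 or Fact 2, according to the form of $\psi_j$, to
   $$\sum_vf_v^j(x_v)+\rho\sum_{uv\in E_{j-1}}w_{uv}\psi_j(|x_u-x_v|). \tag{4}$$
   - Set $B_v^j=B_v(x_v^j)$ and $E_j=\{uv\in E_{j-1}:x_u^j=x_v^j\}$.
3. Let $x_v$ be the left endpoint of $B_v^J$. Return $b_v=x_v-x_0$ for $v=1,\dots,d$.

Vertices joined by edges of $E_{j-1}$ share a box, so each component in Formula (4) has a common label set. Each $f_v^j$ is non-negative. It is convex because it is a partial minimum of a jointly convex function.

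### 4.3 Approximation analysis

All proofs are given in the Appendix.

**Lemma 1** Algorithm 1 uses $O((k+1)^2\log(k+2))$ cuts and returns $x$ with $P(x)\le7\min P$.

**Lemma 2** For $1\le j<J$, we have $\varphi(\delta_j)\le\frac12\varphi(\delta_{j-1})$ and $\bar\varphi(\delta_j)\ge2\bar\varphi(\delta_{j-1})$. For $1\le j\le J$, we have $\varphi\le\psi_j\le16\varphi$ on $\{0\}\cup[\delta_j,4\delta_{j-1}]$.

**Theorem 1** Under Assumption 1, Algorithm 2 uses $O(\log^3(2+\|y\|_\infty/h))$ cuts. With $c_1=20160$, its output satisfies

$$\|b-y\|^2+\rho R(b)\le c_1\big(\|z-y\|^2+\rho R(z)\big)+128dh^2\qquad\text{for all }z\in\mathbb R^d.$$

## 5 The Linearized Cut Method

Theorem 1 loses a constant on the quadratic term, so inserting it into a proximal gradient method need not give descent. We use it only to prune the iterate. The lost accuracy is then restored by cuts computed from the linearized loss.

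### 5.1 Algorithm

Fix $\nu,\lambda>0$ and a set of amplitudes $\mathcal A=\{\pm h,\pm2h,\pm4h,\dots,\pm H\}$. A *layering* $\mathbf S$ consists of one set $S_a\subseteq\{1,\dots,d\}$ for each $a\in\mathcal A$. Its value and cost are

$$X(\mathbf S)=\sum_aa\mathbf 1_{S_a},\qquad c(\mathbf S)=\sum_a\big[\nu a^2|S_a|+\lambda\varphi(|a|)\,w(\partial S_a)\big].$$

The sets are chosen independently. Hence minimizing $\langle g,X(\mathbf S)\rangle+\frac32c(\mathbf S)$ takes one cut per amplitude.

**Algorithm 3** Prune and correct, with input $(y,\nu,\lambda,\eta,D)$

1. Let $h$ be the largest power of two with $128\nu dh^2\le\eta$. Compute $b$ by Algorithm 2 with input $(y,\lambda/\nu,h)$.
2. Let $H\ge h$ be the smallest power of two with $H\ge\|b\|_\infty+D$. Put $m=\lceil6L/\nu\rceil$, and start with empty layerings $\mathbf S^1,\dots,\mathbf S^m$.
3. Repeat:
   - Set $x=b+\frac1m\sum_iX(\mathbf S^i)$, $\bar c=\frac1m\sum_ic(\mathbf S^i)$, and $g=\nabla l(x)$.
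   - Compute
   $$G=\max_i\big[\langle g,X(\mathbf S^i)\rangle+\tfrac12c(\mathbf S^i)\big]-\min_{\mathbf T}\big[\langle g,X(\mathbf T)\rangle+\tfrac32c(\mathbf T)\big].$$
   - If $G\le\bar c/4+\eta$, return $(b,x)$. Otherwise replace a maximizing $\mathbf S^i$ by a minimizing $\mathbf T$.

Each pass uses one gradient, $|\mathcal A|$ cuts, and $O(m)$ further vector operations.

### 5.2 Convergence analysis

For the analysis, define the convex function

$$N(q)=\min\{\mathbb E\,c(\mathbf S):\ \mathbf S\text{ is a random layering with }\mathbb EX(\mathbf S)=q\},$$

with value $+\infty$ if there is no such layering.

**Lemma 3** Every layering satisfies $\nu\|X(\mathbf S)\|^2\le3c(\mathbf S)$ and $\lambda R(X(\mathbf S))\le c(\mathbf S)$. If $\|q\|_\infty\le H$, then

$$N(q)\le8\big(\nu\|q\|^2+\lambda R(q)\big)+\nu dh^2.$$

**Lemma 4** Under Assumptions 1 and 2, Algorithm 3 stops after $O\big(m\log(2+(l(b)-\inf l)/\eta)\big)$ passes. At termination, $N(x-b)\le\bar c$ and $\lambda R(x-b)\le m\bar c$.

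Moreover, let $\|z\|\le D$, $\Gamma=\nu\|y-z\|^2+\lambda R(z)+\eta$, and $c_2=19c_1$. Then

$$\nu\|b-z\|^2+\lambda R(b)+N(z-b)\le c_2\Gamma, \tag{5}$$

$$\bar c/4+\langle\nabla l(x),x-z\rangle\le\tfrac32N(z-b)+\eta. \tag{6}$$

Repeated calls to Algorithm 3 give our main result.

**Theorem 2** Let Assumptions 1 and 2 hold, and let $l$ be $\mu$-strongly convex. Given $\varepsilon>0$, put $\kappa=L/\mu$ and

$$\Lambda=\log\!\Big(2d\kappa\Big(1+\frac{\|\nabla l(0)\|^2}{\mu\varepsilon}\Big)\Big).$$

A deterministic algorithm using $O(\kappa\Lambda^2)$ evaluations of $l$ and $\nabla l$ and $O(\kappa\Lambda^4)$ cuts returns $x$ such that

$$l(x)+r(Fx)\le l(z)+C\kappa\,r(Fz)+\varepsilon\qquad\text{for all }z\in\mathbb R^d.$$

The constant $C$ and the constants in the operation counts are absolute.

The loss appears with coefficient one, so adding a constant to $l$ does not change the guarantee. For a loss that is only convex, such as the logistic loss, we can apply the theorem to $l+\frac\mu2\|\cdot\|^2$ with any $\mu>0$. This gives

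$$\Phi(x)\le l(z)+\tfrac\mu2\|z\|^2+C(1+L/\mu)R(z)+\varepsilon.$$

The order of the factor in Theorem 2 cannot be improved, even with unlimited computation between queries.

**Theorem 3** Let $F=I$, $\varphi(t)=\min(t,\frac12)$, and $\kappa\ge4$. There is $c>0$ such that the following holds for all large $d$. For every randomized algorithm making at most $e^{cd}$ queries to $(l,\nabla l)$, there is a loss with condition number at most $\kappa$ on which, with probability at least $1/2$, the output satisfies

$$\Phi(x)>\min_z\big[l(z)+\tfrac\kappa4R(z)\big]+cd.$$

## 6 High-Dimensional Recovery

With fewer samples than variables, the loss is not strongly convex. We treat this case with the $\ell_0$ penalty, so that $R(z)$ is the weight of the edges across which $z$ jumps. Define the seminorm

$$\|q\|_{\rm cut}=\min\Big\{\sum_S|\alpha_S|\sqrt{|S|\,w(\partial S)}:\ q=\sum_{S\subseteq\{1,\dots,d\}}\alpha_S\mathbf 1_S\Big\}.$$

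**Assumption 3** The target $z$ satisfies $R(z)\le s$ and $\|z\|\le D$, where $s>0$. There are $\sigma\ge0$ and $0<\mu\le L$ such that

- $|\langle\nabla l(z),\mathbf 1_S\rangle|\le\sigma\sqrt{|S|\,w(\partial S)}$ for all $S\subseteq\{1,\dots,d\}$;
- $\langle\nabla l(z+q)-\nabla l(z),q\rangle\ge\mu\|q\|^2$ whenever $\|q\|_{\rm cut}\le51c_2\sqrt s\,\|q\|$.

The first condition bounds the noise, and the second is a restricted eigenvalue condition. The ratio $\kappa=L/\mu$ will affect only the running time.

**Theorem 4** There is an absolute constant $C'$ with the following property. Let Assumptions 2 and 3 hold, and let $\varepsilon>0$ satisfy $C'\sigma\sqrt s/\mu\le\varepsilon\le D$. Given $(L,\mu,s,D,\varepsilon)$, a deterministic algorithm returns $b$ with

$$\|b-z\|\le\varepsilon,\qquad R(b)\le C's.$$

It uses $O(\kappa\Lambda^2)$ gradients and $O(\kappa\Lambda^4)$ cuts, where now $\Lambda=\log\big(2d(LD^2+l(0)-\inf l)/(\mu\varepsilon^2)\big)$.

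**Corollary 1** Let the graph on $\{0,\dots,d\}$ be connected with unit weights, and let $R(z)\le s$ with $s\ge1$ and $\|z\|\le D$. Let $l(x)=\|A(x-z)-\xi\|^2/(2n)$, where $A$ has $n$ independent $\mathcal N(0,\Sigma)$ rows and the noise $\xi$ is independent of $A$. Write $\lambda_{\max}\ge\lambda_{\min}>0$ for the extreme eigenvalues of $\Sigma$. There is an absolute constant $C''$ such that, if

$$n\ge C''(\lambda_{\max}/\lambda_{\min})\,s\log(2M),$$

then with probability at least $1-1/M-e^{-n/32}$, Assumption 3 holds with $\mu=\lambda_{\min}/4$, $L=\max\{\mu,\|A\|^2/n\}$, and $\sigma=2\|\xi\|\sqrt{\lambda_{\max}\log(2M)}/n$.

For a well-conditioned $\Sigma$ and noise of unit variance, the squared error is therefore $O(s\log(2M)/n)$ on every graph. This agrees with the rate in Ref. [17] up to the form of the logarithm. Here the estimate also has $O(s)$ jumps on the graph itself, and the cost is polylogarithmic in the accuracy. By comparison, $\ell_1$ regularization on a path can require on the order of $\sqrt{sd}$ Gaussian measurements [24].

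## 7 Conclusion

Graph-guided concave regularization admits global guarantees on arbitrary graphs, using a number of gradients and minimum cuts that is linear in the condition number up to logarithms. The guarantee has the optimal order in the condition number, and the same procedure gives high-dimensional recovery.

The results are theoretical: the absolute constants are large, and we report no experiments. Our analysis also requires the edges to share one penalty shape, although their weights are arbitrary. Removing this restriction at the same cost remains open.

## Appendix

### A.1 Proof of Lemma 1

Let $z$ minimize $P$. If $t$ lies between $i$ and $i'$, convexity and non-negativity give

$$f_v(t)\le f_v(i)+f_v(i'). \tag{7}$$

*Step 1: some assignment has energy at most $3P(z)$.* Say that $v$ *leaves at* $I$ if $v\in V_I$, $z_v\in I$, and $v$ is sent to the child that does not contain $z_v$. Each vertex leaves at most once. Let $I_v^*$ be the interval at which $v$ leaves. If $v$ never leaves, let $I_v^*$ be its leaf, which is then $\{z_v\}$.

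Fix $I$ and a label $i\in I^-$. The vertices with $z_v=i$ that leave at $I$ form the set $S=\{v\in V_{I^+}:z_v=i\}$. Moving $S$ to $I^-$ cannot decrease Formula (2). Since $f_v(I^-)\le f_v(z_v)$ on $S$, we obtain

$$w(S,V_{I^-})+\sum_{v\in S}f_v(I^+)\le w(S,V_{I^+}\setminus S)+\sum_{v\in S}f_v(z_v).$$

By Formula (7), $f_v(t_I)\le f_v(z_v)+f_v(I^+)$ on $S$. Therefore

$$w(S,V_{I^-})+\sum_{v\in S}f_v(t_I)\le w(S,V_{I^+}\setminus S)+2\sum_{v\in S}f_v(z_v). \tag{8}$$

The symmetric inequality holds for $i\in I^+$.

Sum these inequalities over all $I$ and $i$. Every edge on the right is cut by $z$. It is counted at most twice, because the sets $S$ are disjoint.

Now suppose $z_u=z_v$ but $I_u^*\ne I_v^*$. At the first interval where either endpoint leaves, both endpoints are present and exactly one leaves. The edge $uv$ is therefore counted on the left. Adding the edges cut by $z$ and the vertices that never leave gives

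$$E(\mathbf I^*)\le2\sum_vf_v(z_v)+3\sum_{uv}w_{uv}\mathbf 1[z_u\ne z_v]\le3P(z).$$

*Step 2: the initial energy is at most $(k+1)P(z)$.* At $I$, compare the optimal division with the one that sends $v$ to $I^-$ exactly when $z_v\le t_I$. If $I'$ is the child so chosen, then $f_v(I')\le f_v(I)+f_v(z_v)$. Indeed, either $I'$ contains a minimizer of $f_v$ on $I$, or it contains a point between such a minimizer and $z_v$.

Hence the quantities "minimum of Formula (2) minus $\sum_{v\in V_I}f_v(I)$" sum to at most $P(z)$ at each depth. Their sum over all $k$ depths is the initial energy minus $\sum_v\min f_v$. The claim follows.

*Step 3: fusion.* Fix a depth $j$, and let $Q_v$ be the depth-$j$ interval on the path of $v$. Vertices without such an interval are fixed. The condition in Fact 1 reads

$$\mathbf 1[I_u\ne I_v]+\mathbf 1[Q_u\ne Q_v]\le\mathbf 1[I_u\ne Q_v]+\mathbf 1[Q_u\ne I_v].$$

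If $Q_u=Q_v$, this is the triangle inequality. Otherwise, neither interval is on the other vertex's path, and the right side equals 2. Thus each minimization takes one cut.

For each $j$, consider moving exactly those vertices for which $I_v^*$ has depth $j$. We sum the changes in energy over these $k+1$ moves.

- Each vertex contributes its cost under $\mathbf I^*$ minus its current cost.
- The same holds for an edge whose endpoints move at the same depth.
- Any other edge is cut by $\mathbf I^*$. It contributes at most twice the difference between its weight and its current cost.

The sum is at most $2E(\mathbf I^*)-E(\mathbf I)\le6P(z)-E(\mathbf I)$. One round therefore gives

$$E_{\rm new}-6P(z)\le\Big(1-\frac1{k+1}\Big)\big(E_{\rm old}-6P(z)\big).$$

By Step 2, the final energy is at most $7P(z)$. Splitting takes $k$ cuts, and each round takes $k+1$. ∎

### A.2 Proof of Lemma 2

If $j<J$, then $\delta_j/2$ violates both conditions in Formula (3). Hence

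$$\varphi(\delta_j)\le2\varphi(\delta_j/2)<\tfrac12\varphi(\delta_{j-1}),\qquad\bar\varphi(\delta_j)\ge\tfrac12\bar\varphi(\delta_j/2)>2\bar\varphi(\delta_{j-1}).$$

Let $\delta_j\le t\le4\delta_{j-1}$. Under the first condition in Formula (3),

$$\varphi(t)\le\varphi(4\delta_{j-1})\le4\varphi(\delta_{j-1})\le16\varphi(\delta_j)\le16\varphi(t).$$

Under the second,

$$\bar\varphi(t)\le\bar\varphi(\delta_j)\le4\bar\varphi(\delta_{j-1})\le16\bar\varphi(4\delta_{j-1})\le16\bar\varphi(t).\qquad∎$$

### A.3 Proof of Theorem 1

Absorb $\rho$ into the weights. By induction, $B_v^j$ has length at most $4\delta_j$ and endpoints in $\delta_j\mathbb Z$. Stage $j$ thus has at most $4\delta_{j-1}/\delta_j+1$ labels. The logarithms of these numbers sum to $O(\log(\delta_0/h))$, which gives the bound on the number of cuts.

Let $Q_j$ denote Formula (4) with $\varphi$ in place of $\psi_j$. Lemmas 1 and 2 and Fact 2 give

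$$Q_j(x^j)\le112\min Q_j. \tag{9}$$

Fix $z$, with $z_0=0$. At stage $j$, let $\bar z_v$ and $\bar y_v$ be the projections of $z_v$ and $y_v$ onto $B_v^{j-1}$. With a single uniform $U\in[0,1)$, define

$$\hat z_v=\delta_j\lfloor\bar z_v/\delta_j+U\rfloor.$$

These labels are feasible. They satisfy $|\hat z_v-\bar z_v|\le\delta_j$ and $\mathbb E|\hat z_u-\hat z_v|=|\bar z_u-\bar z_v|$. We bound $\sum_j\mathbb EQ_j(\hat z)$ term by term.

*Vertex terms.* Let $a=|z_v-y_v|$. If $a\le\delta_j$, then $\bar y_v\in B_v(\hat z_v)$, so $f_v^j(\hat z_v)=0$. In all cases $\bar z_v\in B_v(\hat z_v)$. If $\bar z_v\ne\bar y_v$, both points lie between $y_v$ and $z_v$. Consequently,

$$f_v^j(\hat z_v)\le\omega_v\big[(\bar z_v-y_v)^2-(\bar y_v-y_v)^2\big]\le2\omega_va\min\{a,4\delta_{j-1}\}.$$

The first stage with $\delta_j<a$ contributes at most $2\omega_va^2$. Over the later stages, $\sum\delta_{j-1}\le2a$. The total is at most $18\omega_va^2$, and it is zero for vertex $0$.

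*Edge terms.* Let $t=|z_u-z_v|$. If $uv\in E_{j-1}$, its endpoints share a box, so $|\bar z_u-\bar z_v|\le\min\{t,4\delta_{j-1}\}$. Jensen's inequality and the bound $\varphi(i\delta_j)\le i\varphi(\delta_j)$ for integers $i\ge0$ give

$$\mathbb E\varphi(|\hat z_u-\hat z_v|)\le\min\{\varphi(t),\ 4\varphi(\delta_{j-1}),\ \bar\varphi(\delta_j)t\}.$$

This vanishes for $t=0$. For $t>0$, we sum using Lemma 2.

- Stages $j<J$ with $\delta_j\ge t$ contribute at most $2\varphi(t)$, by the third bound.
- Stages with $\delta_{j-1}<t$ contribute at most $8\varphi(t)$, by the second bound.
- At most two stages remain, and each contributes at most $\varphi(t)$.

Combining the vertex and edge terms with Formula (9) yields

$$\sum_jQ_j(x^j)\le2016\big(\|z-y\|^2+R(z)\big).$$

*The output.* The vertex terms telescope to $\omega_v\operatorname{dist}(y_v,B_v^J)^2$, and

$$(x_v-y_v)^2\le2\operatorname{dist}(y_v,B_v^J)^2+32h^2.$$

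Edges in $E_J$ have $x_u=x_v$. An edge removed at stage $j$ has

$$|x_u-x_v|\le|x_u^j-x_v^j|+4\delta_j\le5|x_u^j-x_v^j|.$$

Since $\sum_v\omega_v=2d$, and $b$ has the same edge differences as $x$,

$$\sum_v\omega_v(x_v-y_v)^2+R(b)\le5\sum_jQ_j(x^j)+64dh^2.$$

Finally, $\|b-y\|^2\le2\sum_v\omega_v(x_v-y_v)^2$ because $\omega_0=d$. The theorem follows.If $J=0$, then $b=0$ and $\|y\|^2\le dh^2$, so the bound is immediate. ∎

### A.4 Proof of Lemma 3

For distinct powers of two, $(\sum a)^2\le3\sum a^2$, because each term exceeds the sum of all smaller ones. Opposite signs only reduce the square of the sum. This proves the first inequality. The second follows from subadditivity of $R$.

For $a\in\mathcal A$, let $p_a$ be the piecewise-linear function on $[-H,H]$ that equals 1 at $a$ and 0 at the other points of $\mathcal A\cup\{0\}$. It is $(2/|a|)$-Lipschitz. Moreover,

$$\sum_aa\,p_a(t)=t,\qquad\sum_aa^2p_a(t)\le4t^2+h^2.$$

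Take $S_a=\{v:p_a(q_v)>U\}$ with $U$ uniform on $[0,1)$. Then $\mathbb EX(\mathbf S)=q$, and the quadratic part of the expected cost is at most $4\nu\|q\|^2+\nu dh^2$.

Consider an edge with $t=|q_u-q_v|$, where $q_0=0$. It lies in $\partial S_a$ with probability $|p_a(q_u)-p_a(q_v)|$. At most four of these probabilities are nonzero. After multiplication by $\varphi(|a|)$, each is at most

$$\varphi(|a|)\min\{1,2t/|a|\}\le\varphi(2t)\le2\varphi(t).$$

Summing over the edges gives the remaining term $8\lambda R(q)$. ∎

### A.5 Proof of Lemma 4

The uniform distribution on the stored layerings shows that $N(x-b)\le\bar c$ at every pass. By Lemma 3,

$$\lambda R(x-b)\le\sum_i\lambda R(X(\mathbf S^i))\le m\bar c.$$

Theorem 1 gives $\nu\|b-y\|^2+\lambda R(b)\le c_1\Gamma$. Hence

$$\nu\|b-z\|^2+\lambda R(b)+\lambda R(z)\le(2c_1+2)\Gamma.$$

Since $\|z-b\|_\infty\le H$, Lemma 3 gives $N(z-b)\le(16c_1+17)\Gamma$. This proves Formula (5).

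In the definition of $G$, bound the maximum below by the average, and the minimum above by an expectation. For every $q$, this gives

$$G\ge\langle g,x-b-q\rangle+\bar c/2-\tfrac32N(q). \tag{10}$$

The stopping rule and the choice $q=z-b$ yield Formula (6).

It remains to count the passes. Let $\Psi=l(x)+\bar c$. When $\mathbf S$ is replaced by $\mathbf T$, the second-order term in the smoothness bound for $l$ satisfies

$$\frac L{2m^2}\|X(\mathbf T)-X(\mathbf S)\|^2\le\frac{3L}{\nu m^2}\big(c(\mathbf T)+c(\mathbf S)\big)\le\frac{c(\mathbf T)+c(\mathbf S)}{2m}.$$

Thus $\Psi$ decreases by at least $G/m$.

Put $\Psi_*=\min_q[l(b+q)+\frac32N(q)]$. Convexity and Formula (10) give $\Psi-\Psi_*\le G+\bar c/2$. Taking $q=x-b$ gives $\Psi_*-\Psi\le\bar c/2$. Before termination, $G>\bar c/4+\eta$, and therefore

$$G\ge\max\{\eta,\ |\Psi-\Psi_*|/3\}.$$

While $\Psi-\Psi_*>\eta$, this difference contracts by a factor $1-1/(3m)$. It crosses $[-\eta,\eta]$ in at most $2m+1$ passes. After that, its absolute value grows by a factor of at least $1+1/(3m)$ per pass. Both $\Psi$ and $\Psi_*$ lie in $[\inf l,l(b)]$, so the stated bound follows. ∎

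### A.6 Proof of Theorem 2

Set

$$\nu=\frac\mu{24c_2},\qquad m=\Big\lceil\frac{6L}\nu\Big\rceil,\qquad\lambda=4m,\qquad\eta=\frac\varepsilon{4c_2},\qquad D=\frac{2\|\nabla l(0)\|}\mu+2\sqrt{\frac\varepsilon\mu}.$$

Start from $x^0=0$. For $t=1,\dots,T$, where $T=\lceil\log_2(\mu D^2/\varepsilon)\rceil$, let $x^t$ be the point $x$ returned by Algorithm 3 with $y=x^{t-1}$. Output the iterate with the smallest value of $\Phi$.

If $\|z\|>D$, strong convexity gives $l(z)>l(0)$. The claim for such a $z$ then follows from the claim for $0$. Hence assume $\|z\|\le D$.

At each call, Lemma 4 gives $R(x^t)\le R(b)+\bar c/4$. Formulas (5) and (6) then imply

$$R(x^t)+\langle\nabla l(x^t),x^t-z\rangle\le2c_2\Gamma.$$

Put $B=l(z)+8c_2mR(z)+\varepsilon/2$. Strong convexity and $2c_2\nu\le\mu/4$ yield

$$\Phi(x^t)+\frac\mu2\|x^t-z\|^2\le B+\frac\mu4\|x^{t-1}-z\|^2. \tag{11}$$

Multiply by $2^t$ and sum over $t$. The distances telescope, leaving

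$$\sum_{t=1}^T2^t\big(\Phi(x^t)-B\big)\le\mu D^2/2.$$

Thus $\min_t\Phi(x^t)\le B+\varepsilon/2$. Since $m\le145c_2\kappa$, we may take $C=1160c_2^2$.

For the operation counts, use Formula (11) with $z=0$, together with $\inf l\ge l(0)-\mu D^2/8$ and $\varepsilon\le\mu D^2/4$. This gives

$$\|x^t\|^2\le\tfrac12\big(D^2+\|x^{t-1}\|^2\big),$$

so $\|x^t\|\le D$. Formula (5) with $z=0$ gives $\|b\|=O(D)$. Consequently, $l(b)-\inf l=O(LD^2)$ and $\log(H/h)=O(\Lambda)$.

Each of the $O(\Lambda)$ calls therefore uses $O(\Lambda^3)$ cuts for pruning, followed by $O(\kappa\Lambda)$ passes of $O(\Lambda)$ cuts each. ∎

### A.7 Proof of Theorem 3

Put $p=2/\kappa$ and $a=1-1/(\kappa-1)$. Let the coordinates of $z$ be independent, equal to $1/p$ with probability $p$ and to $0$ otherwise. Since $p\le1/2$, we have $\|z-\mathbf 1\|\ge\sqrt d$. With $e=(z-\mathbf 1)/\|z-\mathbf 1\|$, define

$$l_z(\mathbf 1+q)=\tfrac12\|q\|^2-\tfrac a2\big[\langle q,e\rangle-\tau\|q\|\big]_+^2.$$

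This function has a Lipschitz gradient. Almost everywhere, the eigenvalues of its Hessian lie in $[1-a(1+\tau)^2,\ 1+a\tau]$. Its condition number is thus at most $\kappa$ for small $\tau>0$.

By the law of large numbers, $\frac2d[l_z(z)+\frac\kappa4R(z)]$ converges in probability to

$$\frac{\kappa-2}2\big(1-a(1-\tau)^2\big)+\frac12.$$

At $\tau=0$, this equals $\frac{\kappa-2}{2(\kappa-1)}+\frac12<1$. Fix $\tau>0$ small enough for both properties to hold. Then, for some $c>0$ and with probability tending to one,

$$l_z(z)+\tfrac\kappa4R(z)<d/2-cd.$$

Run the algorithm on $l_0(x)=\frac12\|x-\mathbf 1\|^2$. Its queries and output are independent of $z$. For each of these points $\mathbf 1+q$, Hoeffding's inequality gives

$$\Pr\big(\langle q,e\rangle>\tau\|q\|\big)\le e^{-2p^2\tau^2d}.$$

Decrease $c$ so that $c<p^2\tau^2$. With probability tending to one, the run on $l_z$ is then identical, and $l_z=l_0$ at the output.

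Finally, $\frac12(t-1)^2+\min(|t|,\frac12)\ge\frac12$ for every real $t$. The output therefore has objective value at least $d/2$. Averaging over $z$ supplies a fixed loss with the required failure probability. ∎

### A.8 Proof of Theorem 4

Let $\nu=\mu/(24c_2)$, $D_t=2^{-t}D$, and $x^0=0$. At step $t$, call Algorithm 3 with input

$$(x^t,\ \nu,\ \nu D_t^2/s,\ \nu D_t^2,\ D).$$

If $D_t\le\varepsilon/\sqrt{3c_2}$, output $b$. Otherwise set $x^{t+1}=x$. Take $C'=96c_2\sqrt{3c_2}$, so that every non-final step has $D_t\ge4\sigma\sqrt s/\nu$.

We prove $\|x^t-z\|\le D_t$ by induction. It holds for $t=0$. If it holds for $t$, then $\Gamma\le3\nu D_t^2$.

For the $\ell_0$ penalty, the arithmetic–geometric mean inequality gives $c(\mathbf S)\ge2\sqrt{\nu\lambda}\,\|X(\mathbf S)\|_{\rm cut}$. By convexity, $N\ge2\sqrt{\nu\lambda}\,\|\cdot\|_{\rm cut}$. Hence $q=x-z$ satisfies

$$\|q\|_{\rm cut}\le\frac{\sqrt s}{2\nu D_t}\big(\bar c+N(z-b)\big). \tag{12}$$

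At a non-final step, the noise condition therefore gives

$$|\langle\nabla l(z),q\rangle|\le\sigma\|q\|_{\rm cut}\le\big(\bar c+N(z-b)\big)/8.$$

Combining this with Formulas (5) and (6), we obtain

$$\bar c/8+\langle\nabla l(x)-\nabla l(z),q\rangle\le2c_2\Gamma\le6c_2\nu D_t^2=\mu D_t^2/4. \tag{13}$$

The inner product is non-negative, so $\bar c\le48c_2\nu D_t^2$. Formulas (5) and (12) now give $\|q\|_{\rm cut}\le\frac{51}2c_2\sqrt s\,D_t$.

If $\|q\|>D_t/2$, the restricted eigenvalue condition applies to $q$ and contradicts Formula (13). This completes the induction.

At the final step, Formula (5) gives $\|b-z\|^2\le3c_2D_t^2\le\varepsilon^2$ and $R(b)\le3c_2s$.

Throughout, $\|x^t\|$ and $\|b\|$ are $O(D)$, and $\eta=\Omega(\mu\varepsilon^2)$. Smoothness gives $l(b)-\inf l\le2(l(0)-\inf l)+L\|b\|^2$. The operation counts follow as in Section A.6. ∎

### A.9 Proof of Corollary 1

Since the graph is connected and $0\notin S$, the boundary $\partial S$ determines $S$. There are thus at most $M^j$ non-empty sets with $|\partial S|=j$, and none with $j=0$. For $g\sim\mathcal N(0,\Sigma)$, put

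$$Z(g)=\max_{S\ne\emptyset}\frac{|\langle g,\mathbf 1_S\rangle|}{\sqrt{|S|\,|\partial S|}}.$$

For $a\ge0$, the Gaussian tail bound gives

$$\Pr\big(Z^2>2\lambda_{\max}(\log(2M)+a)\big)\le\sum_{j\ge1}2M^j(2M)^{-j}e^{-ja}\le2e^{-a}.$$

Conditionally on $\xi$, the vector $\nabla l(z)=-A^\top\xi/n$ is distributed as $\|\xi\|g/n$. Taking $a=\log(2M)$ proves the noise condition with probability at least $1-1/M$. Integrating the tail gives $\mathbb EZ=O(\sqrt{\lambda_{\max}\log(2M)})$.

Gordon's theorem [25] states the following. If $W$ is a standard Gaussian matrix with $n$ rows and $\mathcal T$ is a closed subset of the unit sphere, then with probability at least $1-e^{-a^2/2}$,

$$\min_{t\in\mathcal T}\|Wt\|\ge\sqrt{n-1}-\mathbb E\max_{t\in\mathcal T}\langle g_0,t\rangle-a,\qquad g_0\sim\mathcal N(0,I).$$

Let $\mathcal T$ consist of the vectors $\Sigma^{1/2}q/\|\Sigma^{1/2}q\|$ with $q\ne0$ in the cone of Assumption 3. If $\mathcal T$ is empty, there is nothing to prove. Otherwise, since $\langle g,q\rangle\le Z(g)\|q\|_{\rm cut}$, the expectation above is at most $51c_2\sqrt{s/\lambda_{\min}}\,\mathbb EZ$.

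Take $a=\sqrt n/4$ and $C''$ large enough. Throughout the cone, we then have

$$\|Aq\|^2/n\ge\|\Sigma^{1/2}q\|^2/4\ge\lambda_{\min}\|q\|^2/4.\qquad∎$$
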